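\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tav}{t_{\mathrm{mix}}^{\sharp}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}

\begin{document}
\title{On the Sample Complexity of Estimating\\ the Mixing Time of a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimating the average mixing time of a Markov chain with $D$ states and mixing time $T$ requires, in general, a trajectory of length about $TD^2$. We show that this barrier does not apply to simple random walks on graphs, and we determine their sample complexity up to polylogarithmic factors, for all $T$ from a constant to $D^3$. Locating the average mixing time to within one step takes $T^{1/3}D^{4/3}+T^{3/5}D^{6/5}$ observations. Removing the one-step allowance adds a term $D^{3/2}$. On regular graphs with $T\le\sqrt D$, locating the worst-case total-variation mixing time to within one step also takes $T^{1/3}D^{4/3}$ observations. The estimators run in polynomial time, start from any vertex and see only vertex labels. On a dense, rapidly mixing graph they succeed after traversing a vanishing fraction of the edges.
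\end{abstract}

\section{Introduction}

Let $P$ be an ergodic Markov kernel on a finite state space, with stationary law $\pi$, and put $d_x(t):=\|P^t(x,\cdot)-\pi\|_{\TV}$. Maximising and averaging over the initial state give
\[
 d_{\max}(t):=\max_x d_x(t),\qquad \beta(t):=\sum_x\pi(x)d_x(t).
\]
The first times at which these functions are at most $\xi$ are the worst-case mixing time $\tmix(\xi)$ and the average mixing time $\tav(\xi)$. As usual, $\tmix:=\tmix(1/4)$. The estimation problem is to observe one trajectory and return a point of
\begin{equation}\label{eq:band}
 I_P(\xi,\epsilon):=\big[\tav(\xi(1+\epsilon)),\ \tav(\xi(1-\epsilon))\big].
\end{equation}

For chains with $D$ states and $\tmix\le T$, \citet{WA} solve this problem with $\widetilde O(TD^2)$ observations. \citet{JE} prove that this order cannot be improved in general, and trace the factor $D^2$ to the effective support of the pair $(X_0,X_t)$. For general chains, this one number is therefore about as expensive as the whole kernel.

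Much of the interest in mixing from a typical state comes from random walks on graphs \citep{BLPS,EMPS}, and crawling a network is a basic situation in which only a trajectory is available. The hard chains of \citet{JE} are not of this kind: they have finely tuned transition weights and rarely move. Still, the existing theory suggests no saving for graphs. A graph may have order $D^2$ edges, and the Hellinger argument of \citet{JE} shows that the effective support is quadratic for every regular graph.

Our first result is that, for simple random walk on an unknown graph with at most $D$ vertices, the sample complexity of \eqref{eq:band} is
\begin{equation}\label{eq:rate0}
 \widetilde\Theta\big(D^{3/2}+T^{1/3}D^{4/3}+T^{3/5}D^{6/5}\big).
\end{equation}
Our second result is that the first term pays only for the last step of precision. If the estimate may miss $I_P(\xi,\epsilon)$ by one, the sample complexity becomes
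\begin{equation}\label{eq:rate1}
 \widetilde\Theta\big(T^{1/3}D^{4/3}+T^{3/5}D^{6/5}\big),
\end{equation}
and no larger constant allowance reduces it. The two terms cross at $T=\sqrt D$. Below that point, \eqref{eq:rate1} is also the sample complexity of the worst-case mixing time of a regular graph.

Taken together, the bounds show that for graphs the dependence on $D$ is subquadratic and the dependence on $T$ is sublinear. The reason is a dichotomy. If the average degree is below $n$, the walk learns all the edges that matter in about $T+nD+D\sqrt{Tn}$ steps. If it is well above $n$, a typical step spreads the walk over at least $n$ vertices, and about $nD+T(D/n)^2$ steps suffice without learning the edges. Optimising over $n$ gives \eqref{eq:rate1}. The second half of the dichotomy holds for every Markov chain with small forward and backward transition probabilities.

\section{Related Work}

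Single-trajectory estimation of mixing began with the spectral gap \citep{Hsu} and the pseudo-spectral gap \citep{WK}, which determine $\tmix$ up to a logarithmic factor. The contraction coefficient of \citet{W24} determines it up to a constant factor. The average mixing time appears in \citet{MS}, and the work closest to ours is that of \citet{WA} and \citet{JE}.

Other results use stronger access to the chain. With transitions sampled from arbitrary states, \citet{Batu} and \citet{BV} estimate $\tmix$ within a logarithmic factor from $\widetilde O(TD^{5/3})$ and $\widetilde O(TD^{3/2})$ queries, respectively. For graphs, \citet{BOP} use restarts and observed degrees to estimate the size and the $\ell^2$ mixing time from a vertex. These results do not locate the total-variation mixing time to within an additive constant.

Our converses borrow several ideas. Hiding the signal in the paths that make exactly one jump comes from \citet{JE}, and cliques joined by long paths appear in \citet{BOP}. We use voltage lifts \citep{GT} and moment-matched priors of the kind developed for support-size estimation \citep{RRSS,VV,WY}. The size-biasing step follows \citet{WY}, and the interpolation nodes are modelled on \citet{Spalek}. Lemma~\ref{lem:entropy} is the standard entropy-increment argument; see \citet{BDKY}.

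\section{Definitions and notation}

State spaces are subsets of $[D]:=\{1,\ldots,D\}$, and $T$ is a positive integer. Simple random walk on a simple graph $G=(V,E)$ moves to a uniformly chosen neighbour, so that $\pi(x)=\deg(x)/(2|E|)$. Let $\cG(D,T)$ be the class of connected, non-bipartite simple graphs with $V\subseteq[D]$ and $\tmix\le T$.

An estimator knows $D,T,\xi,\epsilon$ and observes a trajectory of $m$ steps. It \emph{succeeds with slack $s$} if its output is within distance $s$ of $I_P(\xi,\epsilon)$. Slack zero is the loss used by \citet{WA} and \citet{JE}. Throughout, $0<\xi,\epsilon\le1/4$ and $\eta:=\xi\epsilon$. The notation $\widetilde O$ hides a fixed polynomial in $\log(2DT)$ and $1/\eta$, while $O$ hides an absolute constant. In $\widetilde\Theta$ statements, $\xi$ and $\epsilon$ are fixed.

For a signed vector, $\|\cdot\|_{\TV}:=\frac12\|\cdot\|_1$, and $\|\cdot\|_2$ is the Euclidean norm. Write $P^*(x,y):=\pi(y)P(y,x)/\pi(x)$ and $Q^{(t)}(x,y):=\pi(x)P^t(x,y)$. Then
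\[
 \beta(t)=\|Q^{(t)}-\pi\otimes\pi\|_{\TV}.
\]

We use three facts from \citet[Chapters 4, 9 and 10]{LP}. First, $d_{\max}(t)\le2^{-\lfloor t/T\rfloor}$ when $\tmix\le T$. Second, the commute time between two vertices is $2|E|$ times their effective resistance. Third, that resistance is at most the energy of any unit flow between them. We also use McDiarmid's inequality: if changing one of $k$ independent arguments changes $f$ by at most $c$, then $\Prob(f-\E f\ge u)\le e^{-2u^2/(kc^2)}$.

\section{Formal results}

\subsection{Random walks on graphs}

Define
\[
 \cR_s(D,T):=T^{1/3}D^{4/3}+T^{3/5}D^{6/5}+\mathbf 1\{s=0\}\,D^{3/2}.
\]

\begin{theorem}[Achievability]\label{thm:upper}
Let $s\in\{0,1\}$, $1\le T\le D^3$ and $0<\delta\le1/4$. There is a polynomial-time estimator that uses $\widetilde O(\cR_s(D,T))\log(1/\delta)$ steps and succeeds with slack $s$ with probability at least $1-\delta$, for every $G\in\cG(D,T)$ and every initial vertex.
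\end{theorem}

\begin{theorem}[Converse]\label{thm:lower}
There is an absolute constant $C$ with the following property. For every $\xi$ and every integer $s\ge0$ there are $D_0,T_0$ such that, if $D\ge D_0$ and $T_0\le T\le D^3$, any estimator that succeeds with slack $s$ with probability at least $3/4$ on all of $\cG(D,T)$ needs
\[
 m\ge\frac{\cR_s(D,T)}{\log^CD}.
\]
This holds for every $\epsilon\le1/4$, even if the trajectory is stationary and the vertex set and all degrees are disclosed.
\end{theorem}

\subsection{Diffuse chains and worst-case mixing}

The main step towards Theorem~\ref{thm:upper} needs neither a graph nor reversibility.

\begin{theorem}[Diffuse chains]\label{thm:diffuse}
Let $1\le n\le D$ be an integer. Consider ergodic chains on at most $D$ states with $\tmix\le T$ and with all entries of $P$ and $P^*$ at most $1/n$. From any initial state,
\[
 \widetilde O\Big(nD+\frac{TD^2}{n^2}\Big)\log\frac1\delta
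\]
steps suffice to succeed with slack one with probability $1-\delta$, for $0<\delta\le1/4$.
\end{theorem}

The checkerboard chains of \citet{JE} stay put with probability at least $0.99$, so they correspond to $n=1$.

\begin{theorem}[Worst-case mixing time]\label{thm:worst}
Let $T\le\sqrt D$, and consider the problem of returning a point of
\[
 \big[\tmix(\xi(1+\epsilon))-1,\ \tmix(\xi(1-\epsilon))+1\big]
\]
with probability at least $3/4$ for every regular graph in $\cG(D,T)$. From any initial vertex, $\widetilde O(T^{1/3}D^{4/3})$ steps suffice. If $D\ge D_0(\xi)$ and $T\ge T_0(\xi)$, then $T^{1/3}D^{4/3}/\log^CD$ steps are necessary.
\end{theorem}

\section{Overview of techniques}

This section derives the theorems from intermediate statements, which are proved in the appendices. The upper bounds share the following conventions. For a large absolute constant $C_0$, put
\[
 \theta:=\big\lceil C_0(\log(2DT)/\eta)^5\big\rceil^{-1},\qquad g:=T/\theta.
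\]
Then $d_{\max}(g)\le2^{-1/\theta}\le(\theta/(DT))^{100}$. In particular, all the mixing times to be estimated are at most $g$.

We cut the trajectory into \emph{blocks} and discard $g$ steps before each. Given the past, each block is within $d_{\max}(g)$ of a stationary block in total variation. We use $O(\theta^{-4}D^2)$ blocks, so at a cost of $\theta$ in probability we may treat them as independent and stationary.

It is enough to reach success probability $3/4$ from every initial state. The median of $O(\log(1/\delta))$ consecutive runs then lies in the target interval with probability $1-\delta$.

\subsection{Proof of Theorem~\ref{thm:diffuse}}\label{sec:diffuse}

The law of $(X_0,X_t)$ has $D^2$ entries and cannot be learned with our budget. We instead push both endpoints through a sampled copy of one step of the chain. The resulting law is much easier to learn, and its dependence lies between $\beta(t+2)$ and $\beta(t)$.

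We work under a weaker hypothesis than that of the theorem. Call $P$ \emph{$n$-diffuse} if the set
\[
 V_0:=\{x:\ P(x,y)\le1/n\text{ and }P^*(x,y)\le1/n\text{ for all }y\}
\]
has $\pi(V_0)\ge1-\theta$. Set
\[
 N:=n/\theta^3,\qquad M:=\lceil4\theta^{-2}(ND+gD/n)\rceil,\qquad k:=\lceil\theta^{-4}D^2/n^2\rceil.
\]

Take a block of $M$ steps, and let $\widehat\pi$ be the empirical law of its first $M$ states. For the analysis, continue the block forever, and let $\widetilde K(x,\cdot)$ be the empirical law of the states that follow the first $N$ visits to $x$. By the Markov property, the rows of $\widetilde K$ are independent, and row $x$ is the empirical law of $N$ independent draws from $P(x,\cdot)$.

Let $\cB\subseteq[D]$ consist of those $x$ that have fewer than $N$ departures in the observed block, or have $\|\widetilde K(x,\cdot)\|_2^2>1/(\theta n)$. The \emph{sampled kernel} $K$ agrees with $\widetilde K$ outside $\cB$, and its rows in $\cB$ are uniform on $[D]$. It is observable, and
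\begin{equation}\label{eq:rownorm}
 \|K(x,\cdot)\|_2^2\le\frac1{\theta n}\qquad\text{for all }x.
\end{equation}

\begin{lemma}\label{lem:kernel}
If $P$ is $n$-diffuse, then $\E\|\widehat\pi-\pi\|_1\le3\theta$ and $\E\pi(\cB)\le7\theta$. The same holds for a block read backwards.
\end{lemma}

Build $K^+$ from one block and $K^-$ from another block read backwards, so that $K^-$ samples $P^*$. Take $k$ further blocks $(X^i_0,\ldots,X^i_g)$ and $k$ further stationary states $Y^i$, and define
\begin{equation}\label{eq:stat}
 \widehat S_t:=\bigg\|\frac1k\sum_{i=1}^kK^-(X_0^i,\cdot)\otimes\big\{K^+(X_t^i,\cdot)-K^+(Y^i,\cdot)\big\}\bigg\|_{\TV}.
\end{equation}

\begin{proposition}[Two-step sandwich]\label{prop:sandwich}
If $P$ is $n$-diffuse, then with probability $1-O(\sqrt\theta)$,
\[
 \beta(t+2)-\sqrt\theta\le\widehat S_t\le\beta(t)+\sqrt\theta\qquad\text{for all }0\le t\le g.
\]
\end{proposition}

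The sampled kernels may be at total-variation distance nearly one from $P$ and $P^*$. The upper inequality holds because they are Markov kernels. The lower inequality needs them to be accurate on just one set for each lag.

Let $u$ be the first $t$ with $\widehat S_t\le\xi$. Since $\sqrt\theta\le\eta$, the proposition gives $u\le\tav(\xi-\eta)$ and $u+2\ge\tav(\xi+\eta)$. Hence $u+1$ succeeds with slack one. The number of steps is $O(M+kg)=\widetilde O(nD+TD^2/n^2)$, which proves Theorem~\ref{thm:diffuse}.

\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection{Graphs with few edges}

Let $\widehat G$ be the graph formed by the edges traversed in the first $M'$ steps. Let $\miss(\widehat G)$ be the probability that an independent stationary walk of $g$ steps on $G$ uses an edge outside $\widehat G$. Define $\beta_{\widehat G}$ using the walk on $\widehat G$ and its degree-proportional stationary law.

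\begin{lemma}[Exploration]\label{lem:explore}
Let $G\in\cG(D,T)$.
\begin{enumerate}
\item[(i)] For $0\le t\le g$, we have $|\beta_{\widehat G}(t)-\beta(t)|\le3\,\miss(\widehat G)$.
\item[(ii)] If $r\ge1$ is an integer and $M'\ge\theta^{-3}\{g(1+D/r)+r|E|\}$, then $\E\,\miss(\widehat G)\le2\theta$ from every initial vertex.
\end{enumerate}
\end{lemma}

\subsubsection{Slack one}

Choose
\[
 n:=\big\lceil\min\{(TD)^{1/3},(TD^2)^{1/5}\}\big\rceil\le D,\qquad r:=\big\lceil\sqrt{T/n}\,\big\rceil.
\]
Explore for $M':=\lceil\theta^{-3}\{g(1+D/r)+rnD/\theta\}\rceil$ steps. Then estimate $\miss(\widehat G)$ by a frequency over $\theta^{-3}$ fresh blocks of length $g$. By Chebyshev's inequality, the error is at most $\theta$ with probability at least $1-\theta$. If the frequency is at most $2\sqrt\theta$, return the first $t$ with $\beta_{\widehat G}(t)\le\xi$. Otherwise, run the estimator of Section~\ref{sec:diffuse}.

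When the first branch is taken and the frequency is accurate, Lemma~\ref{lem:explore}(i) bounds the error in $\beta$ by $9\sqrt\theta\le\eta$, so the output succeeds with slack zero. If $|E|\le nD/\theta$, part (ii) shows that this branch is taken with probability $1-O(\sqrt\theta)$. If $|E|>nD/\theta$, the vertices of degree less than $n$ have stationary mass at most $nD/(2|E|)\le\theta$. The walk is then $n$-diffuse, so the second branch is valid as well.

The total number of steps is
\begin{equation}\label{eq:cost}
 \widetilde O\big(T+nD+D\sqrt{Tn}+TD^2/n^2\big).
\end{equation}
Here $nD=O(T^{1/3}D^{4/3})$, $D\sqrt{Tn}=O(T^{3/5}D^{6/5})$ and $TD^2/n^2\le\cR_1$. Also $T\le T^{3/5}D^{6/5}$, because $T\le D^3$. This proves the case $s=1$.

\subsubsection{Slack zero}

Replace $T$ by $\max\{T,\lceil\sqrt D\rceil\}$. Then $n\ge\sqrt D$ and \eqref{eq:cost} is $\widetilde O(\cR_0)$. Only the second branch needs to change.

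Put $t_0:=\lceil8\eta^{-2}\log D\rceil$. By Lemma~\ref{lem:entropy}, $\beta(t)-\beta(t+2)\le\eta/2$ for $t\ge t_0$. At these lags Proposition~\ref{prop:sandwich} already gives $|\widehat S_t-\beta(t)|\le\eta$. The shorter lags are estimated directly.

\begin{lemma}[Short lags]\label{lem:short}
Suppose that the walk on $G$ is $n$-diffuse with $n\ge\sqrt D$. From $t_0$ blocks of length $M$ and $\theta^{-2}$ blocks of length one, we can compute estimates satisfying $\E|\widehat\beta(t)-\beta(t)|=O(t\theta)$ for $1\le t\le t_0$.
\end{lemma}

All these errors are at most $\eta$ except with probability $O(t_0^2\theta/\eta)=O(1/C_0)$. Moreover, $\beta(0)\ge1/2$ because $\max_x\pi(x)\le1/2$. The first $t\ge1$ whose estimate is at most $\xi$ therefore lies in $I_P(\xi,\epsilon)$. All the statistics involve only polynomially many matrix operations, so Theorem~\ref{thm:upper} follows.

\subsection{Proof of Theorem~\ref{thm:lower}}

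A simple graph has no transition weights to perturb, and changing edges carelessly would change the degrees. We therefore fix a known graph and hide the signal in a lift of it. Throughout, $\gamma:=\xi/2000$, $\ell:=\lceil\log^2D\rceil$, and $o(1)$ refers to $D\to\infty$ with $\xi$ fixed.

\subsubsection{Indistinguishable lifts}

\begin{lemma}[Matched arrays]\label{lem:arrays}
There is an integer $b$ with $1/\gamma\le b=O(\ell^7/\gamma^8)$ and, for $w:=b^4$, there are laws $\mu_0,\mu_1$ on $w\times w$ arrays over $\Z_b$ with the following properties. Below, $\widehat p$ is the empirical law of any row or column.
\begin{enumerate}
\item[(i)] Under both laws, $\widehat p(z)\ge\gamma/(2b)$ for every $z\in\Z_b$.
\item[(ii)] Under $\mu_0$, $\widehat p$ is within $7\gamma$ of uniform in total variation.
\item[(iii)] Under $\mu_1$, each array admits a set $S$ with $|S|\le2\gamma b$ such that $\widehat p(S)\ge1-4\gamma$ for all its rows and columns.
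\item[(iv)] The marginals of $\mu_0$ and $\mu_1$ on any $\ell$ entries are within $3e^{-\ell}$ in total variation.
\end{enumerate}
\end{lemma}

Put $\Lambda:=w^2$, which is polylogarithmic in $D$. A \emph{frame} is a simple graph $H$ consisting of $q$ disjoint cliques, each with $B\ge\Lambda$ vertices, and of \emph{links}. The links are internally disjoint paths of $r$ edges that join different cliques. We require the following.
\begin{itemize}
\item The links are partitioned into \emph{bundles}, each indexed by $[w]^2$. The links of a bundle join the same two cliques and are oriented in the same direction.
\item Every two cliques are joined by at least one bundle.
\item The links contain, in total, no more edges than the cliques.
\end{itemize}

Under hypothesis $i\in\{0,1\}$, draw an independent array from $\mu_i$ for each bundle. Mark edge number $\lceil r/2\rceil$ of each link, and give it the corresponding array entry as its \emph{voltage} $\phi$. All other edges have voltage zero. The \emph{lift} has vertex set $V(H)\times\Z_b$, and joins $(x,z)$ to $(y,z+\phi)$ for every oriented edge $(x,y)$ of voltage $\phi$. It is a simple graph, and its degrees do not depend on the voltages. Each clique lifts to $b$ cliques, which we call \emph{clusters}.

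\begin{proposition}\label{prop:indist}
If the lift has at most $D$ vertices and
\[
 m\le m_\star:=\lceil rqB^2/\Lambda\rceil,
\]
then the laws of a stationary $m$-step trajectory under the two hypotheses are at total-variation distance $o(1)$, uniformly over frames.
\end{proposition}

It remains to find frames whose lifts lie in $\cG(D,T)$ and for which no output succeeds under both hypotheses. A successful estimator then gives a test with both error probabilities at most $1/4$, which forces $m>m_\star$.

\subsubsection{One bundle between each pair of cliques}\label{sec:slow}

Join every two cliques by exactly one bundle. Each clique receives $\Gamma:=(q-1)\Lambda$ link ends. Assign these to its vertices in cyclic order, one bundle after another. Since $B\ge\Lambda$, this creates no parallel edges. We use two regimes:
\[
 \text{(a)}\quad r=1\text{ and $B$ divides }\Gamma;\qquad\qquad\text{(b)}\quad\Gamma r\le B.
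\]
In regime (a) the lift is regular. In both regimes, the time needed to change cluster is of order $\tau:=B^2r/\Gamma$.

\begin{lemma}\label{lem:slow}
In either regime, suppose that $q\ge1/\gamma$ and $\tau\ge4/\gamma$. Then every lift has $\tmix=O(\tau/\gamma)$, and there is an integer $t_1$, depending only on the frame and $\xi$, such that
\begin{align*}
 \beta(t_1+2)&\le3\xi/4&&\text{under hypothesis }0,\\
 \beta(t_1+\lfloor\gamma\tau\rfloor)&>5\xi/4&&\text{under hypothesis }1.
\end{align*}
In regime (a), both inequalities also hold for $d_{\max}$.
\end{lemma}

The success sets are thus disjoint when $\gamma\tau\ge2s+4$. The lifts have $\tmix\le T$ when $\tau\le cT$, where $c>0$ is a small multiple of $\gamma$. Each lift has at most $2bqB$ vertices. Put $D':=D/(4b\Lambda^3)$.

For regime (a), take
\[
 \tau:=\lfloor\min\{cT,\sqrt{D'}\}\rfloor,\quad h:=\lfloor(D'/\tau^2)^{1/3}\rfloor,\quad B:=\tau\Lambda h,\quad q:=1+\tau\Lambda h^2.
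\]
Then $\Gamma=\Lambda hB$, $B^2/\Gamma=\tau$ and $2bqB\le D$. For large $T_0$ and $D_0$ all the conditions hold, and
\begin{equation}\label{eq:lowa}
 m_\star\ge\tau^3h^4\ge\tau^{1/3}(D')^{4/3}/16.
\end{equation}

For regime (b), put $T':=\min\{cT/\Lambda^2,(D')^3\}$ and suppose that $T'\ge\sqrt{D'}$. Take
\[
 h:=\lfloor((D')^3/T')^{1/5}\rfloor,\quad r:=\lfloor((T')^2/D')^{1/5}\rfloor,\quad q:=1+\Lambda h,\quad B:=\Gamma r.
\]
Then $h,r\ge1$, $h^2r\le D'$ and $hr^3\le T'$. Hence $2bqB\le D$ and $\Lambda^2\le\tau=\Lambda^2hr^3\le cT$. Property (iv) of Lemma~\ref{lem:arrays} is incompatible with (ii) and (iii) unless $\Lambda>\ell$, so $\gamma\tau\ge2s+4$ for large $D$. Moreover,
\begin{equation}\label{eq:lowb}
 m_\star\ge h^3r^3\ge(T')^{3/5}(D')^{6/5}/64.
\end{equation}

The first term of $\cR_1$ dominates for $T\le\sqrt D$, and the second for $T\ge\sqrt D$. So \eqref{eq:lowa} matches $\cR_1$ up to a polylogarithmic factor when $T'<\sqrt{D'}$, and \eqref{eq:lowb} does so otherwise. This proves the lower bound $\cR_1/\log^CD$ for every fixed $s\ge0$.

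\subsubsection{One bundle between each pair of small groups}

For the term $D^{3/2}$, we hide which clusters are adjacent to an individual vertex. The signal then sits in the first and last steps of the walk.

Let $h:=\lfloor\sqrt{D/(bw)}\rfloor$ and $q:=\lceil\rho h\rceil$, where $\rho\in[2/5,4/5]$. The frame has vertex set $[q]\times[h]\times[w]$, and its cliques are the sets with a given first coordinate. Thus $B=hw$. For each $a\in[h]$ and $i<j$, add as one bundle the complete bipartite graph between $\{(i,a)\}\times[w]$ and $\{(j,a)\}\times[w]$, indexed by the last coordinates of its endpoints. For large $D$ this is a frame with $r=1$, and its lifts have at most $D$ vertices.

\begin{lemma}\label{lem:fast}
There are $t\ge4$ and $\rho\in[2/5,4/5]$, depending only on $\xi$, such that the following holds for large $D$. Every lift has $\tmix=O(1/\gamma)$. Moreover, $\beta(t)\le3\xi/4$ under hypothesis $0$, and $\beta(t)>5\xi/4$ under hypothesis $1$.
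\end{lemma}

With slack zero the success sets are disjoint, and $m_\star=qh^2\ge D^{3/2}/\log^CD$. This completes the proof of Theorem~\ref{thm:lower}.

\subsection{Proof of Theorem~\ref{thm:worst}}

The converse follows from regime (a) of Section~\ref{sec:slow}, whose lifts are regular and separate $d_{\max}$.

For the upper bound, take $n:=\lceil(TD)^{1/3}\rceil\ge T$, with $N$ and $k$ as in Section~\ref{sec:diffuse}. In a block of $32ND$ steps, the variance bound \eqref{eq:var} below, together with $\sum_jd_{\max}(j)\le2T$ and Chebyshev's inequality, shows that a given vertex has $N$ departures with probability at least $1/2$. After $1/\theta$ such blocks, with probability $1-O(\theta)$, we have observed the first $N$ departures from every vertex. In particular, we know $V$ and the uniform law $\pi$. Let $K$ be the empirical kernel of these departures.

If the degree is at most $2n$, these departures reveal every edge, except with probability $D^2e^{-N/(2n)}$. If the degree exceeds $2n$, a given vertex shows more than $n$ distinct neighbours, except with probability $\Prob\{\mathrm{Bin}(N,1/2)\le n\}$. Both probabilities are $O(\theta)$. So, if no vertex shows more than $n$ neighbours, we compute the answer on the observed graph.

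Otherwise the degree exceeds $n$. For such a graph, Chernoff's bound shows that all entries of $K$ are at most $2/n$ with probability $1-O(\theta)$. From $k$ fresh blocks, form
\[
 \widehat S_t(x):=\bigg\|\frac1k\sum_{i=1}^k|V|K(x,X_0^i)K(X_t^i,\cdot)-\pi K\bigg\|_{\TV}.
\]
Given $K$, each summand has mean $KP^tK(x,\cdot)$, mass at most $2D/n$, and mean squared Euclidean norm at most $4D/n^2$. The expected total-variation error of their average is therefore at most $D/(n\sqrt k)\le\theta^2$. By McDiarmid's inequality, with probability $1-O(\theta)$, every $\widehat S_t(x)$ with $t\le g$ is within $2\theta$ of
\[
 S_t(x):=\|KP^tK(x,\cdot)-\pi K\|_{\TV}\le d_{\max}(t).
\]

For each $t$, fix $x$ and $A$ with $P^{t+2}(x,A)-\pi(A)=d_{\max}(t+2)$. By Hoeffding's inequality, with probability $1-O(\theta)$, both $(K-P)\mathbf 1_A$ and $(K-P)P^{t+1}\mathbf 1_A$ have supremum norm at most $\theta$ for all $t\le g$. Then $S_t(x)\ge d_{\max}(t+2)-3\theta$. Consequently,
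\[
 d_{\max}(t+2)-5\theta\le\max_x\widehat S_t(x)\le d_{\max}(t)+2\theta.
\]
We conclude as in Section~\ref{sec:diffuse}, having used $\widetilde O(nD+TD^2/n^2)=\widetilde O(T^{1/3}D^{4/3})$ steps.

\section{Discussion}

A large effective support does not by itself make the average mixing time hard to estimate. The quadratic lower bound uses chains that combine large transition probabilities, which preserve the identity of the state, with many small ones, which are expensive to learn. A simple random walk cannot combine the two at one vertex, and the rates \eqref{eq:rate0} and \eqref{eq:rate1} measure how far cliques and paths can imitate this behaviour.

We have not optimised the logarithmic factors or the polynomial dependence on $1/(\xi\epsilon)$. The corresponding rates for lazy walks, and for the worst-case mixing time of irregular graphs, are not determined here.

\appendix

\section{Proofs of Lemmas and Propositions}

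\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Expanding the variance along a stationary block of length $M$ gives
\begin{equation}\label{eq:var}
 \operatorname{Var}\widehat\pi(x)\le\frac{2\pi(x)}M\sum_{j\ge0}\big(P^j(x,x)-\pi(x)\big)_+.
\end{equation}
For $j\ge1$,
\[
 \sum_{x\in V_0}P^j(x,x)=\sum_{x\in V_0}\sum_yP(x,y)P^{j-1}(y,x)\le D/n.
\]
Also $\sum_{j\ge g}d_{\max}(j)\le2T2^{-1/\theta}\le1$. By Cauchy--Schwarz,
\[
 \E\sum_{x\in V_0}|\widehat\pi(x)-\pi(x)|\le\sqrt{2(2D+gD/n)/M}\le\theta.
\]
The states outside $V_0$ contribute at most $2\theta$, which proves the first claim.

The states with fewer than $N$ departures have $\widehat\pi$-mass at most $ND/M\le\theta$, and hence expected $\pi$-mass at most $4\theta$. For $x\in V_0$,
\[
 \E\|\widetilde K(x,\cdot)\|_2^2\le1/N+\|P(x,\cdot)\|_2^2\le2/n,
\]
so the norm condition fails at $x$ with probability at most $2\theta$. Adding $\pi(V_0^c)\le\theta$ proves the second claim. Finally, $P$ and $P^*$ have the same return probabilities and the same set $V_0$, so the argument applies to a reversed block.
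\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sandwich}]
Condition on $K^\pm$. The summands in \eqref{eq:stat} are independent vectors in $\mathbb R^{D^2}$ with mean $(Q^{(t)}-\pi\otimes\pi)(K^-\otimes K^+)$. Let $S_t$ be the total-variation norm of this mean. By \eqref{eq:rownorm}, each summand has Euclidean norm at most $2/(\theta n)$. By Cauchy--Schwarz, the expected total-variation error of the average is at most $D/(\theta n\sqrt k)\le\theta$. Replacing one summand changes that error by at most $2/k$. McDiarmid's inequality therefore gives $|\widehat S_t-S_t|\le2\theta$ for all $t\le g$, except with probability $(g+1)e^{-k\theta^2/2}\le\theta$.

Since $K^-\otimes K^+$ is a Markov kernel, $S_t\le\beta(t)$.

For the other direction, stationarity gives
\[
 (Q^{(t)}-\pi\otimes\pi)(P^*\otimes P)=Q^{(t+2)}-\pi\otimes\pi.
\]
Fix a set of pairs $A_t$ to which the right-hand side gives mass $\beta(t+2)$. For states $x,y$, the variable $\{\widetilde K^-(x,\cdot)\otimes\widetilde K^+(y,\cdot)\}(A_t)$ has mean $\{P^*(x,\cdot)\otimes P(y,\cdot)\}(A_t)$. It depends on $2N$ independent draws, each of which changes it by at most $1/N$. It is thus within $\theta$ of its mean for all $x,y$ and $t\le g$, except with probability $2D^2(g+1)e^{-N\theta^2}\le\theta$.

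Both $Q^{(t)}$ and $\pi\otimes\pi$ have marginals $\pi$. Replacing $\widetilde K^\pm$ by $K^\pm$ therefore changes the image of each by at most $\pi(\cB^-)+\pi(\cB^+)$ in total variation. Hence
\[
 S_t\ge\beta(t+2)-2\theta-2\pi(\cB^-)-2\pi(\cB^+).
\]
Lemma~\ref{lem:kernel} and Markov's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
(i) The stationary probability of a path $x_0,\ldots,x_g$ in $G$ is
\[
 \frac1{2|E|}\prod_{j=1}^{g-1}\frac1{\deg(x_j)}.
\]
For a path in $\widehat G$, this expression can only increase when computed in $\widehat G$. The two stationary path laws are therefore at total-variation distance exactly $\miss(\widehat G)$. The laws of $(X_0,X_t)$ differ by at most this amount, and the products of their marginals by at most twice this amount.

(ii) Choose a maximal set of centres at pairwise distance greater than $2r$. The balls of radius $r$ around them are disjoint. If there is more than one centre, each ball has more than $r$ vertices. So the number of centres is $L\le1+D/r$. Assigning each vertex to a nearest centre partitions $V$ into $L$ cells, each of diameter at most $4r$ in $G$.

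Call a cell \emph{rare} if a stationary walk of $g$ steps visits it with probability less than $\theta/L$. Such a walk visits some rare cell with probability at most $\theta$.

Let $\{x,y\}$ be an edge with $x$ in a cell that is not rare. From any vertex, the walk visits this cell within $2g$ steps with probability at least $\theta/L-d_{\max}(g)\ge\theta/(2L)$. It therefore reaches the cell in mean time at most $4gL/\theta$. By the commute-time identity, it then reaches $x$ in mean time at most $8r|E|$. From $x$, the mean time to traverse the directed edge $(y,x)$ is $2|E|$, since this is a return time for the chain on directed edges, whose stationary law is uniform.

Thus, from any vertex, the edge is traversed within $8gL/\theta+20r|E|$ steps with probability at least $1/2$. The exploration contains at least $1/\theta$ such periods. All edges that meet a non-rare cell are therefore found, except with probability $D^22^{-1/\theta}\le\theta$. When they are all found, $\miss(\widehat G)\le\theta$.
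\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Construct independent triples $(\widetilde K_j,\cB_j,K_j)$, $1\le j\le t_0$, and take $\widehat\pi$ from the first block.

\emph{Lags $t\ge2$.} Define
\[
 \widehat\beta(t):=\sum_x\widehat\pi(x)\|K_1\cdots K_t(x,\cdot)-\widehat\pi\|_{\TV}.
\]
For a random matrix $W$, write $[W]:=\E\sum_x\pi(x)\|W(x,\cdot)\|_1$. By Lemma~\ref{lem:kernel}, it suffices to show that $[K_1\cdots K_t-P^t]=O(t\theta)$.

Start from $\pi$ and apply $\widetilde K_1,\widetilde K_2,\ldots$ in turn. Since $\E\widetilde K_j=P$, the state after $j-1$ steps has unconditional law $\pi$, and it is independent of $\cB_j$. It lies in $\cB_j$ with probability at most $7\theta$. Hence $[K_1\cdots K_t-\widetilde K_1\cdots\widetilde K_t]\le14t\theta$. Next,
\[
 \widetilde K_1\cdots\widetilde K_t-P^t=\sum_{j=1}^t\widetilde K_1\cdots\widetilde K_{j-1}(\widetilde K_j-P)P^{t-j}.
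\]

For $j\ge2$, split row $x$ of $\widetilde K_1\cdots\widetilde K_{j-1}$ as $\nu'+\nu''$, where $\nu''$ collects the paths whose last step starts in $\cB_{j-1}$. Averaged over $x\sim\pi$, the expected mass of $\nu''$ is at most $7\theta$. By convexity, $\|\nu'\|_2^2\le1/(\theta n)$. The rows of $\widetilde K_j$ are independent of each other and of $\nu'$, so
\[
 \E\|\nu'(\widetilde K_j-P)\|_1\le\sqrt{D/(\theta nN)}=\theta\sqrt D/n\le\theta.
\]

For $j=1$, it suffices to bound $[(\widetilde K_1-P)P]$, since $t\ge2$. Row $x$ of $\widetilde K_1P$ is an average of $N$ independent vectors $P(Z,\cdot)$ with $Z\sim P(x,\cdot)$. Those with $Z\in V_0$ have squared Euclidean norm at most $1/n$, and contribute at most $\sqrt{D/(nN)}\le\theta$. The others contribute at most $2\pi(V_0^c)\le2\theta$. Every term of the sum is thus $O(\theta)$.

\emph{Lag one.} On edges, $\pi(x)\pi(y)/Q^{(1)}(x,y)=\deg(x)\pi(y)$. Therefore
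\[
 \beta(1)=\E\big(1-\deg(X_0)\pi(X_1)\big)_+.
\]
Let $c(x)$ be the proportion of equal pairs among the first $N$ successors of $x$ in the first block. The pair indicators are pairwise independent with mean $1/\deg(x)$, so $\E|\deg(x)c(x)-1|\le2\sqrt D/N\le\theta$.

Let $\widehat\beta(1)$ be the average of $(1-\widehat\pi(X_1)/c(X_0))_+$ over the $\theta^{-2}$ fresh transitions, counting a term as zero if $X_0\in\cB_1$ or $c(X_0)=0$. There are four sources of error in expectation. Sampling costs at most $\theta$, and the set $\cB_1$ costs at most $7\theta$. Replacing $1/c(x)$ by $\deg(x)$ costs at most $\theta$, because $|(1-a/u)_+-(1-a)_+|\le|u-1|$ for $a\ge0$ and $u>0$, and the same bound holds for our convention at $u=0$. Finally, replacing $\widehat\pi$ by $\pi$ costs at most
\[
 \E\sum_{x\sim y}\frac{\deg(x)}{2|E|}|\widehat\pi(y)-\pi(y)|\le\E\|\widehat\pi-\pi\|_1\le3\theta.\qedhere
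\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arrays}]
Take $W^0,W^1$ and $\lambda$ from Lemma~\ref{lem:moments}, and set $b:=\lceil\ell\lambda^3/\gamma^2\rceil$. Under hypothesis $i$, let $(W_z)_{z\in\Z_b}$ be independent copies of $W^i$, with average $\overline W$, and put
\[
 p(z):=\frac{1+(1-2\gamma)(W_z-\overline W)}b.
\]
This signed vector sums to one and has $\|p\|_1\le1+\lambda$. It is affine in $(W_z)$, so $\E p^{\otimes\ell}$ is the same under both hypotheses.

Condition on $|\overline W-1|\le\gamma$ and on one further event. For $i=0$, require that at most $5\gamma b$ coordinates $W_z$ differ from one. For $i=1$, require that the set $S$ of non-zero coordinates has size at most $2\gamma b$. By Hoeffding's inequality, the excluded event has probability at most $3e^{-2b\gamma^2/\lambda^2}\le3e^{-2\ell\lambda}$. The conditioning therefore changes $\E p^{\otimes\ell}$ in $\|\cdot\|_1$ by at most
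\[
 3e^{-2\ell\lambda}\{(1+\lambda)^\ell+1\}\le e^{-\ell}.
\]

After conditioning, $bp(z)\ge1-(1-2\gamma)(1+\gamma)\ge\gamma$, so $p$ is a probability vector. For $i=0$, we have $bp(z)\ge1-\gamma$ whenever $W_z=1$, so $p$ is within $6\gamma$ of uniform. For $i=1$, we have $bp(z)\le3\gamma$ outside $S$, so $p(S)\ge1-3\gamma$.

Fill the array with independent draws from $p$. Condition on every frequency in every row and column being within $\gamma/(2b)$ of its value under $p$. The excluded event has probability at most $4b^5e^{-b^2\gamma^2/2}\le e^{-\ell}$. The resulting laws satisfy (i)--(iv).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indist}]
A stationary walk on the lift projects to a stationary walk on $H$, which is independent of the voltages. The lifted walk is determined by this projection, a uniform initial element of $\Z_b$, and the voltages of the traversed edges. Condition on a projection that traverses at most $\ell$ marked edges of each bundle. There are at most $D^2$ bundles, so Lemma~\ref{lem:arrays}(iv) bounds the conditional distance by $3D^2e^{-\ell}=o(1)$. It remains to show that the projection has this property with probability $1-o(1)$.

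Write $v:=2|E(H)|$, so that $qB(B-1)\le v\le2qB^2$. Two vertices of a $B$-clique have effective resistance $2/B$ within it. For vertices in different cliques, send a unit flow evenly through the links of one bundle. By convexity of energy, any two clique vertices have effective resistance at most
\[
 4/B+r/\Lambda\le5r/\Lambda.
\]
Their commute time is thus at most $10m_\star$.

Fix a clique vertex $y$. Clique vertices carry at least half of the stationary mass, so the stationary walk hits $y$ by time $20m_\star$ with probability at least $1/4$. Let $G_y$ be the expected number of visits to $y$ up to time $m_\star$, starting from $y$. Counting stationary visits up to time $21m_\star$ gives
\[
 G_y/4\le(21m_\star+1)\deg(y)/v.
\]
Hence, from any initial vertex, a given edge is used to leave $y$ at most $G_y/\deg(y)=O(r/\Lambda)$ times in expectation during $m_\star$ steps.

An \emph{excursion} begins when the walk enters a link from a clique vertex, and ends when it is next at a clique vertex. Call it \emph{deep} if it traverses the marked edge. This requires reaching distance at least $r/2$ along the link, which has probability at most $2/r$ by gambler's ruin. A bundle has $2\Lambda$ link ends. So, from any clique vertex, the number $Z$ of deep excursions into a given bundle that begin within $m_\star$ steps has mean at most an absolute integer $C_1$.

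Markov's inequality gives $\Prob(Z\ge2C_1)\le1/2$. Applying the strong Markov property at the end of every $2C_1$-th deep excursion into the bundle gives $\Prob(Z\ge2C_1j)\le2^{-j}$. Each excursion reveals at most one voltage, and starting inside a link reveals at most one more. Since $\ell\ge\log^2D$, a union bound over the bundles completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $u_c$ be uniform on the cluster $c$, and let $u$ be uniform on all cluster vertices. A cluster vertex meets at most $\kappa:=\lceil\Gamma/B\rceil\le\gamma B/4$ links, and $\Gamma r\le\kappa B\le\gamma B(B-1)$. It follows that $u\le(1+\gamma)\pi$, that link interiors have stationary mass at most $\gamma$, and that for $x\in c$,
\begin{equation}\label{eq:local}
 \|P(x,\cdot)-u_c\|_{\TV}\le\gamma,\qquad P^2(x,\cdot)\ge u_c/2.
\end{equation}

\emph{The next cluster.} Start from $u_c$, and let $\sigma$ be the time of first arrival at another cluster. The symmetries of a cluster with its attached links act transitively on those links. So the link that is crossed is uniform and independent of $\sigma$, and $F(t):=\Prob(\sigma>t)$ depends on neither $c$ nor the voltages.

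Let $J(c,\cdot)$ be the law of the new cluster. Its restriction to the clusters above any other clique is $1/(q-1)$ times the empirical law of an array, up to translation and reflection of $\Z_b$. Lemma~\ref{lem:arrays} gives three properties.
\begin{itemize}
\item Under both hypotheses, $J(c,c')\ge\gamma/(2qb)$ if $c$ and $c'$ lie above different cliques.
\item Under hypothesis $0$, $J(c,\cdot)$ is within $7\gamma+1/q\le8\gamma$ of uniform.
\item Under hypothesis $1$, $J(c,S_c)\ge1-4\gamma$ for a set $S_c$ of at most $2\gamma qb$ clusters.
\end{itemize}

\emph{The crossing time.} We claim that
\begin{equation}\label{eq:sigma}
 \E\sigma\le6\tau,\qquad\Prob(\sigma=t)\le4/\tau\quad\text{for all }t.
\end{equation}
In regime (a), $\sigma$ is geometric with parameter $\kappa/(B-1+\kappa)\in[1/(2\tau),1/\tau]$, and both bounds follow.

In regime (b), keep one cluster and its links, and identify the far ends of the links. This network has at most $B^2$ edges. The resistance from a cluster vertex to the identified vertex is at most $2/B+r/\Gamma\le3r/\Gamma$. The commute-time identity gives the first bound. For the second, we may start from $u\le2\pi$. In a two-sided stationary walk, complete crossings of links end at the same rate as they begin. By gambler's ruin, this rate is at most $\Gamma/\{B(B-1)r\}\le2/\tau$. This proves \eqref{eq:sigma}.

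\emph{Hypothesis $0$.} Start from $u_c$. Given $\sigma=j$, the law of $X_{j+1}$ is within $8\gamma+\gamma$ of $u$, and hence within $10\gamma$ of $\pi$. This distance cannot increase afterwards. Using \eqref{eq:local} for one initial step, every cluster vertex $x$ satisfies $d_x(t+2)\le F(t)+11\gamma$. Thus
\[
 \beta(t+2)\le F(t)+12\gamma.
\]

\emph{Hypothesis $1$.} Let $x\in c$, and let $A$ consist of $c$, the clusters in $S_c$, and all link interiors. Then $\pi(A)\le4\gamma$. By \eqref{eq:local}, at a total cost of $2\gamma$ we may take the position to be uniform in its cluster after the first step, and again one step after the first crossing. The two crossing times, measured from those moments, are then independent copies of $\sigma$. If at least one exceeds $t$ and the first new cluster is in $S_c$, then $X_t\in A$. Hence $d_x(t)\ge1-(1-F(t))^2-10\gamma$, and
\[
 \beta(t)\ge F(t)(2-F(t))-11\gamma.
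\]

\emph{Separation.} Let $t_1$ be the first $t$ with $F(t)\le0.74\xi$. Under hypothesis $0$, $\beta(t_1+2)\le0.74\xi+12\gamma\le3\xi/4$. By \eqref{eq:sigma}, $F(t_1+\lfloor\gamma\tau\rfloor)\ge0.74\xi-5\gamma\ge0.73\xi$. So, under hypothesis $1$,
\[
 \beta(t_1+\lfloor\gamma\tau\rfloor)\ge0.73\xi(2-0.73/4)-11\gamma>5\xi/4.
\]
In regime (a) every vertex is a cluster vertex, so both bounds hold for $d_{\max}$.

\emph{Mixing time.} From any vertex, the walk reaches a cluster in mean time at most $r^2\le\tau$, and hence within $2\tau$ steps with probability at least $1/2$. Two steps later its law dominates half of the uniform law on that cluster. From that uniform law, it crosses within $12\tau$ steps with probability at least $1/2$. Now use the lower bound on $J$, and \eqref{eq:local} again. For $t:=\lceil14\tau\rceil+4$ we obtain
\[
 P^t(x,\cdot)\ge\frac\gamma{32}\nu_x.
\]
Here $\nu_x$ is a convex combination of measures $u'P^j$, where $u'$ is $u$ with the clusters above one clique removed. Since $\|u'-\pi\|_1\le3\gamma$, also $\|\nu_x-\pi\|_1\le3\gamma$. Any two rows of $P^t$ therefore overlap in mass at least $\gamma/64$. Iterating this contraction gives $\tmix=O(\tau/\gamma)$.
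\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
The lift is regular. Let $A$ be the kernel that moves to a uniform vertex of the current cluster, and let $L$ be the kernel that follows a uniform link. Both are symmetric and stochastic, and $A^2=A$. Each vertex has $B-1$ clique neighbours and $(q-1)w$ links. So, up to $o(1)$ in the total variation of each row,
\[
 P=\frac{A+\rho L}{1+\rho}.
\]

The voltages on the links from a vertex to another clique form one row or column of an array. Lemma~\ref{lem:arrays} therefore describes each row of $LA$. Under both hypotheses, it dominates $\gamma/2$ times the uniform law outside a set of density $1/q$. Any two rows of $P^2$ then overlap in mass at least a constant multiple of $\gamma$, so $\tmix=O(1/\gamma)$. Under hypothesis $0$, each row of $LA$ is within $7\gamma+o(1)$ of uniform. Under hypothesis $1$, each row gives mass at least $1-4\gamma$ to a set of density at most $2\gamma$.

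Fix $t\ge4$ and expand $(A+\rho L)^t$ into words. For a doubly stochastic matrix, the average distance of its rows from uniform is a convex function of the matrix. It is unchanged by transposition, and does not increase under multiplication on either side by a doubly stochastic matrix. Every word other than $A^t$ and $L^t$ contains $LA$ or its transpose $AL$. Under hypothesis $0$, therefore,
\[
 \beta(t)\le f_t(\rho)+7\gamma+o(1),\qquad f_t(\rho):=\frac{1+\rho^t}{(1+\rho)^t}.
\]

Under hypothesis $1$, consider the three words $A^t=A$, $LA^{t-1}=LA$ and $A^{t-1}L=AL$. There is one set of pairs, of density at most $4\gamma+o(1)$, that carries mass at least $1-4\gamma$ under the stationary pair law of each of them. Hence
\[
 \beta(t)\ge\frac{1+2\rho}{(1+\rho)^t}-8\gamma-o(1)\ge\frac74f_t(\rho)-8\gamma-o(1).
\]
The last inequality holds because the concave function $4(1+2\rho)-7(1+\rho^4)$ is positive at both $2/5$ and $4/5$.

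It now suffices to arrange that $f_t(\rho)=0.73\xi$. Let $t\ge4$ be least with $f_t(4/5)\le0.73\xi$. We have $f_4(2/5)>1/4$ and, for $j\ge4$,
\[
 f_j(4/5)\le1.41\,(5/9)^j\le(5/7)^{j+1}\le f_{j+1}(2/5).
\]
Thus $f_t(2/5)>0.73\xi$, and continuity provides $\rho$.
\end{proof}

\section{Supporting Lemmas}

\begin{lemma}\label{lem:entropy}
For every ergodic chain on at most $D$ states and every $t\ge0$,
\[
 \beta(t)-\beta(t+1)\le\sqrt{\frac{\log D}{2(t+1)}}.
\]
\end{lemma}

\begin{proof}
For the stationary chain, the chain rule for mutual information gives
\[
 \Delta_t:=I(X_0;X_t)-I(X_0;X_{t+1})=I(X_1;X_{t+1}\mid X_0).
\]
By data processing, $\Delta_t$ is non-increasing. Its sum over $t$ is at most $\log D$, so $\Delta_t\le(\log D)/(t+1)$. Moreover, $\Delta_t$ is the expected relative entropy of $P^t(X_1,\cdot)$ with respect to $P^{t+1}(X_0,\cdot)$. The triangle inequality, Pinsker's inequality and Jensen's inequality give
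\[
 \beta(t)-\beta(t+1)\le\E\|P^t(X_1,\cdot)-P^{t+1}(X_0,\cdot)\|_{\TV}\le\sqrt{\Delta_t/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:moments}
Let $0<\gamma\le1/100$, let $\ell\ge1$ be an integer, and put $\lambda:=1+\ell^2/\gamma^2$. There are random variables $W^0,W^1$ in $[0,\lambda]$, with mean one and equal moments up to order $\ell$, such that $\Prob(W^0=1)\ge1-4\gamma$ and $\Prob(W^1\ne0)\le\gamma$.
\end{lemma}

\begin{proof}
For polynomials $f$ of degree at most $\ell$, Lagrange interpolation gives
\[
 f(0)=c_0f(1)+\sum_{j=1}^\ell c_jf(j^2/\gamma),
\]
where $c_0>0$ and, for $j\ge1$,
\[
 |c_j|=\frac{\gamma}{j^2-\gamma}\prod_{\substack{1\le i\le\ell\\ i\ne j}}\frac{i^2}{|i^2-j^2|}
 =\frac{\gamma}{j^2-\gamma}\cdot\frac{2(\ell!)^2}{(\ell-j)!\,(\ell+j)!}\le\frac{2\gamma}{j^2-\gamma}.
\]
In particular, $\sum_{j\ge1}|c_j|\le4\gamma$. Move the negative terms to the left-hand side. The two sides are then integrals against positive measures, which have equal mass because we may take $f=1$.

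Normalise these measures and push them forward by $y\mapsto1+y/\gamma$. This gives finitely supported laws $\nu_0,\nu_1$ on $[1,\lambda]$ with equal moments up to order $\ell$. They satisfy $\nu_0(\{1\})\ge1-4\gamma$ and $\nu_1([1/\gamma,\lambda])=1$. Let $W^i$ take each value $x\ge1$ with probability $\nu_i(\{x\})/x$, and the value zero otherwise. Then $\E(W^i)^j=\int x^{j-1}\,d\nu_i$ for $j\ge1$, and all the claims follow.
\end{proof}

\end{document}
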